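# Maximal Expressivity of Graph Neural Controlled Differential Equations with Scalar Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the expressivity of Graph Neural Controlled Differential Equations (GN-CDEs), a continuous-time model for dynamic graphs. Qin, Walker, Lyons, Yan and Li showed that sufficiently many copies of a message-passing approximation are as expressive as the full model. Their proof rebuilds the truncated path signature inside the network and then appeals to its universality. We give a short direct proof. With rank-one weights, each hidden coordinate solves a scalar linear equation, so it is the exponential of a single integral. These exponentials are closed under multiplication, and differentiating a ReLU shows that they determine the graph path. The Stone–Weierstrass theorem then settles both models at once. The argument works at every depth and needs only the uniform topology on paths.

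## 1 Introduction

Dynamic graphs describe systems whose interactions change over time, and a model for them should be able to represent any continuous dependence on the history of those interactions. The GN-CDE of Qin et al. [1] drives the node embeddings by the path of adjacency matrices. Because its vector field is a very large tensor, they also propose an approximation made of ordinary graph convolutions. Their main theoretical result [1, Theorem 5] is that the approximation loses no expressivity when enough copies are used: both models are universal.

The proof in [1] passes through the signature, the family of all iterated integrals of a path. It writes the truncated signature as a linear equation, flattens its indices, and assigns one copy to each nonzero coefficient. Two substantial facts are imported: the universality of the signature and that of Neural CDEs.

We show that neither is needed. One graph convolution can make a hidden coordinate $z$ grow according to
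$$\dot z_s=z_s\,\mathrm{ReLU}(\alpha a_s+\tau-s),$$
where $a_s$ is the weight of one edge. Adding copies adds the growth rates, and therefore multiplies the solutions. The derivative of $\log z_T$ at $\alpha=0$ is $\int_0^\tau a_s\,ds$, so the solutions determine the edge weight. These are the two hypotheses of the Stone–Weierstrass theorem.

Our contributions are as follows.

- We prove [1, Theorem 5] using only explicitly solvable scalar equations, with one construction serving both models.
- We treat the approximation as it is defined in [1], with ReLU activations and any prescribed depth. The input paths need not share a starting point.
- We show that the same construction approximates causal targets at all nodes and times, with a linear readout.

### 1.1 Related Works

**Signatures and Linear Equations.** Universality of Neural CDEs was derived from that of the signature by Kidger et al. [2]; see [3, Theorem 3.3.5] for linear equations. Recent results on structured linear models [4], [5], [6] build on this line of work. Earlier, Fliess [7] and Sussmann [8] applied the Stone–Weierstrass theorem to the outputs of bilinear systems. We use their argument only in Appendix A, on which the main proof does not depend. Selecting entries with rank-one weights is taken from [1].

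**Gates and Exponentials.** The closest construction is that of Muça Cirone et al. [4], who describe selective state-space models as diagonal linear equations driven by integrals of ReLU gates. They characterize the limited expressivity of such equations for a fixed choice of gates. Here the gates vary with the target, and many of them act on one coordinate. Applying Stone–Weierstrass to the exponentials of a family closed under addition is a classical device [9], and Cuchiero, Schmocker and Teichmann [10] develop approximation by such additive families on path spaces. What we add is that the copies in [1] produce such a family exactly, and that a time threshold makes it separate paths.

### 1.2 Paper organization and notations

Section 2 recalls the models. Section 3 contains the theorem, its complete proof and its consequences, and Section 4 concludes. Two independent appendices discuss the activation-free variant used in the proof in [1].

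The graph has $n$ nodes, and time runs over $[0,T]$. We write $\mathbf M^{(i,j)}$ for an entry of a matrix, $[\mathbf M,\mathbf N]$ for horizontal concatenation, and $\mathbf 1$ for the all-ones column. The standard bases of $\mathbb R^n$ and $\mathbb R^d$ are $(\mathbf e_i)$ and $(\mathbf u_k)$. The function $\sigma(x)=\max(x,0)$ acts entrywise.

## 2 Preliminary

### 2.1 Graph Neural Controlled Differential Equations

**Graph paths.** A dynamic graph is a continuous, piecewise continuously differentiable path $\mathbf A:[0,T]\to\mathbb R^{n\times n}$. As in [1, Section 3.5], all nodes share a global time. We store it as a column, $\hat{\mathbf A}_s=[\mathbf A_s,s\mathbf 1]$. Other layouts are covered in Section 3.3.

**The full model.** A GN-CDE has a hidden state $\mathbf Z_s\in\mathbb R^{n\times d}$ satisfying
$$d\mathbf Z_s=f(\mathbf Z_s,\mathbf A_s)\,d\hat{\mathbf A}_s. \tag{1}$$
Thus $f$ supplies one $n\times d$ coefficient for $ds$ and one for each $d\mathbf A_s^{(i,j)}$.

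**The approximation.** Fix $L\ge0$. One *copy* of the approximation [1, Eq. (8)] has fusion matrices $\mathbf U\in\mathbb R^{n\times n}$ and $\mathbf V\in\mathbb R^{(2n+2)\times n}$, and layer weights $\mathbf W^{(0)},\dots,\mathbf W^{(L)}\in\mathbb R^{d\times d}$. Its vector field is $\Phi(s,\mathbf Z)=\mathbf H^{(L+1)}$, where
$$\tilde{\mathbf A}_s=\mathbf U\Big[\hat{\mathbf A}_s,\frac{d\hat{\mathbf A}_s}{ds}\Big]\mathbf V,\qquad \mathbf H^{(0)}=\mathbf Z,\qquad \mathbf H^{(l+1)}=\sigma\big(\tilde{\mathbf A}_s\mathbf H^{(l)}\mathbf W^{(l)}\big). \tag{2}$$
The model with $R$ copies is
$$\frac{d\mathbf Z_s}{ds}=\sum_{r=1}^R\Phi_r(s,\mathbf Z_s). \tag{3}$$
The right side is Lipschitz in $\mathbf Z$, uniformly in $s$, so the solution exists and is unique.

The copies have independent weights and act on a common state. This is how they are combined in [1, Appendix B.2], where their coefficient tensors are summed. Appendix B below shows that the argument of [1] requires this reading.

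### 2.2 Maximal Expressivity

**Definition 1** ([1], [5]). A class of real functions on a topological space $\mathcal X$ is *maximally expressive* if, for each compact $\mathcal K\subset\mathcal X$, every continuous $F:\mathcal K\to\mathbb R$ is a uniform limit on $\mathcal K$ of members of the class.

We use the Stone–Weierstrass theorem [11] in the following form. Let $\mathcal K$ be a compact Hausdorff space, and let $\mathcal A\subset C(\mathcal K)$ be an algebra containing the constants. Then the closure of $\mathcal A$ contains every continuous function that takes equal values at any two points not separated by $\mathcal A$. In particular, $\mathcal A$ is dense if it separates points.

## 3 Methodology

### 3.1 Problem Setup

Let $\mathcal X$ be any set of dynamic graphs, with any topology at least as fine as that of uniform convergence. This includes the usual 1-variation topology. The *output* of (1) or (3) is a linear function of $\mathbf Z_T$, regarded as a function of $\mathbf A\in\mathcal X$. We are free to choose the weights, the readout, the width $d$, the number of copies $R$ and the initial state. A constant initial state will suffice.

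As in [1], the claim that the two models have the same expressivity means that the outputs of each form a maximally expressive class.

### 3.2 Expressivity of GN-CDE and Its Approximation

**Theorem 2** ([1, Theorem 5]). *For every $L\ge0$, the approximation (3), with sufficiently many copies, is maximally expressive. So is the GN-CDE (1), whether $f$ ranges over locally Lipschitz maps with global solutions or over feedforward ReLU networks. Hence the two models have the same expressivity.*

*Proof.* A *gate* is a function
$$g(s,\mathbf M)=\sigma\big(\alpha\mathbf M^{(i,j)}+\tau-s\big)^{L+1},\qquad \alpha,\tau\in\mathbb R,\quad 1\le i,j\le n.$$
For a finite list $\Gamma$ of gates, with repetitions allowed, put
$$E_\Gamma(t,\mathbf A)=\exp\Big(\sum_{g\in\Gamma}\int_0^t g(s,\mathbf A_s)\,ds\Big).$$

**Step 1: the functions $E_\Gamma(T,\cdot)$ span a dense subspace of $C(\mathcal K)$.** They are continuous in the uniform norm. The empty list gives $1$, and concatenating two lists multiplies the corresponding functions. So their span is an algebra containing the constants.

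To see that it separates paths, write $a_s=\mathbf A_s^{(i,j)}$ and let $0<\tau<T$. Then
$$\frac{\partial}{\partial\alpha}\Big|_{\alpha=0}\int_0^T\sigma(\alpha a_s+\tau-s)^{L+1}\,ds=(L+1)\int_0^\tau(\tau-s)^L a_s\,ds, \tag{4}$$
because the difference quotients of the integrand are bounded and converge for $s\ne\tau$. Differentiating the right side $L+1$ times in $\tau$ gives $(L+1)!\,a_\tau$. Thus the values $E_\Gamma(T,\mathbf A)$ determine the continuous path $\mathbf A$, and Stone–Weierstrass applies.

It remains to produce any given $E_{\Gamma_1},\dots,E_{\Gamma_d}$ as hidden coordinates, since the readout then forms their linear combinations.

**Step 2: the approximation computes them.** For each $k$ and each gate $g\in\Gamma_k$, with parameters $(i,j,\alpha,\tau)$, take one copy with
$$\mathbf U=\mathbf e_1\mathbf e_i^\top,\qquad \mathbf V=\begin{bmatrix}\alpha\mathbf e_j\\-1\\ \mathbf 0\\ \tau\end{bmatrix}\mathbf e_1^\top,\qquad \mathbf W^{(0)}=\dots=\mathbf W^{(L)}=\mathbf u_k\mathbf u_k^\top.$$
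The bracket in (2) is $[\mathbf A_s,s\mathbf 1,\dot{\mathbf A}_s,\mathbf 1]$, so $\tilde{\mathbf A}_s=\lambda_s\mathbf e_1\mathbf e_1^\top$ with $\lambda_s=\alpha\mathbf A_s^{(i,j)}+\tau-s$. Each layer therefore discards all entries except the $(1,k)$ entry, and multiplies that entry by $\sigma(\lambda_s)$ if it is nonnegative. For states with nonnegative first row, (3) becomes
$$d\mathbf Z_s^{(1,k)}=\mathbf Z_s^{(1,k)}\sum_{g\in\Gamma_k}g(s,\mathbf A_s)\,ds,\qquad k=1,\dots,d, \tag{5}$$
with the other rows constant. Start with ones in the first row and zeros elsewhere. The positive functions $\mathbf Z_t^{(1,k)}=E_{\Gamma_k}(t,\mathbf A)$ solve (5), so they give the unique solution of (3).

**Step 3: so does the GN-CDE.** Add a hidden column containing a clock $c$, with $c_0=0$ and $dc_s=ds$, and replace $g(s,\mathbf A_s)$ in (5) by $g(c_s,\mathbf A_s)$. The result has the form $d\mathbf Z_s=h(\mathbf Z_s,\mathbf A_s)\,ds$ with $h$ locally Lipschitz. This is (1) with zero coefficients for $d\mathbf A_s$.

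If $f$ must be a feedforward network, we make the usual replacement, as in [2]. The pairs $(\mathbf Z_s,\mathbf A_s)$, for $s\le T$ and $\mathbf A\in\mathcal K$, form a bounded set. On its closed 1-neighbourhood, $h$ has some Lipschitz constant $\Lambda$. ReLU networks approximate continuous functions uniformly on compact subsets of Euclidean space [12], so we may replace $h$ by a network within $\delta$ of it there, keeping the other coefficients zero. If $\delta Te^{\Lambda T}<1$, Grönwall's inequality shows that the new solution stays in this neighbourhood and within $\delta Te^{\Lambda T}$ of the old one. Let $\delta\to0$. $\square$

### 3.3 Properties

*No use of the graph derivative.* The constructed models give $\dot{\mathbf A}_s$ zero weight. They are therefore defined for all continuous paths, and the proof applies to every uniformly compact set of such paths.

*Layout of the time channel.* Step 2 only needs row $i$ of $\hat{\mathbf A}_s$ to contain $s$ and the weights $\mathbf A_s^{(i,j)}$. It applies equally when every edge carries its own time stamp. For graphs without self-loops, it also applies to $\hat{\mathbf A}_s=\mathbf A_s+s\mathbf I$, using gates with $i\ne j$. The fusion matrices then have the sizes $n\times n$ and $2n\times n$ printed in [1]. Appendix A covers time stored in a single entry.

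*Diagonal dynamics.* The system (5) is diagonal. This is consistent with the negative results of [4], which fix the driving path or allow one gate per coordinate. Summing arbitrarily many gates in one coordinate is what makes our family closed under products.

### 3.4 Comparison to Alternative Proofs

The table lists what each route needs once the results it cites are unfolded. All three use Stone–Weierstrass, and none gives an approximation rate.

| | Signatures [1], [2] | Bilinear systems [7], [8] | Theorem 2 |
|---|---|---|---|
| Features | iterated integrals of all orders | solutions of coupled linear systems | exponentials of one integral |
| Products | shuffle identity | tensor product of systems | $e^xe^y=e^{x+y}$ |
| Separation | uniqueness of the time-augmented signature | uniqueness of moments | differentiation, Eq. (4) |
| Realization | flattened tensor equation | noncommuting matrices | scalar equations (5) |

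### 3.5 Applications

**Node attribute prediction.** Here one predicts $\mathbf Z_t\mathbf C\in\mathbb R^{n\times p}$ at every time, with a readout $\mathbf C\in\mathbb R^{d\times p}$ shared by all nodes. Call a target $F$ *causal* if $F(t,\mathbf A)$ depends only on $t$ and $\mathbf A|_{[0,t]}$.

**Corollary 3.** *Let $\mathcal K\subset\mathcal X$ be compact. Let $F:[0,T]\times\mathcal K\to\mathbb R^{n\times p}$ be continuous and causal, with $F(0,\cdot)$ constant. Then both models approximate $F$ uniformly by predictions $\mathbf Z_t\mathbf C$.*

*Proof.* The $E_\Gamma$ span an algebra on $[0,T]\times\mathcal K$ containing the constants. Suppose it does not separate $(t,\mathbf A)$ from $(t',\mathbf B)$. The positive gate with $\alpha=0$ and $\tau=T+1$ forces $t=t'$. If $t>0$, then (4) with $t$ in place of $T$ gives $\mathbf A=\mathbf B$ on $[0,t]$. Whether $t>0$ or $t=0$, the hypotheses give $F(t,\mathbf A)=F(t',\mathbf B)$. So the algebra approximates every entry of $F$.

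Give each entry $F^{(v,b)}$ its own hidden columns, and apply Steps 2 and 3 with row $v$ in place of row 1. In the exact construction these columns vanish outside row $v$, so one shared readout serves all nodes. $\square$

The condition at $t=0$ is automatic when all paths start from the same graph.

## 4 Conclusion

We have proved that the message-passing approximation of a GN-CDE is as expressive as the full model, without signatures or any earlier universality theorem for differential equations. Summing copies supplies products, and a ReLU threshold in time supplies separation. The number of copies needed for a given accuracy is not addressed by this argument.

## Appendix A: The Activation-Free Variant

Although [1, Theorem 5] is stated for the ReLU model, its proof treats one layer with the identity activation, driven only by increments:
$$d\mathbf Z_s=\sum_{r=1}^R\mathbf U_r\,d\hat{\mathbf A}_s\,\mathbf V_r\,\mathbf Z_s\mathbf W_r. \tag{6}$$
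This variant does not need signatures either. Apart from the choice of weights, the following is the classical argument for bilinear systems [7], [8].

**Proposition 4.** *Consider $n\times m$ paths $\hat{\mathbf A}$ with a common starting point and one fixed entry equal to time, in the 1-variation topology. Then (6) is maximally expressive with $R=nm$ copies.*

*Proof.* For each $(i,j)$, choose rank-one $\mathbf U,\mathbf V$ with $\mathbf U\,d\hat{\mathbf A}\,\mathbf V=d\hat{\mathbf A}^{(i,j)}\mathbf e_1\mathbf e_1^\top$. The first row $\mathbf z$ of $\mathbf Z$ then solves an arbitrary linear system
$$d\mathbf z=\sum_{i,j}\mathbf z\mathbf W_{ij}\,d\hat{\mathbf A}^{(i,j)}.$$
The outputs of such systems are continuous by Grönwall's inequality, and they include the constants. Running two systems side by side gives sums of outputs. If $\mathbf z$ and $\mathbf y$ solve two systems, the product rule shows that the products $z_ky_l$ solve a third. So the outputs form an algebra.

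For separation, take a constant coordinate $c=1$, and let $dy_0=c\,d\hat{\mathbf A}^{(i,j)}$ and $dy_{l+1}=y_l\,ds$ for $0\le l\le k$, with all $y_l$ starting at zero. Then
$$y_{k+1}(T)=\int_0^T\frac{(T-s)^k}{k!}\big(\hat{\mathbf A}_s^{(i,j)}-\hat{\mathbf A}_0^{(i,j)}\big)\,ds.$$
Polynomials are dense in $C[0,T]$, so these numbers determine the path. Stone–Weierstrass applies. $\square$

The same conclusion holds for one ReLU layer. Write $\mathbf z=\mathbf z^+-\mathbf z^-$, use the state $[\mathbf z^+,\mathbf z^-]$ with weights $\begin{bmatrix}\mathbf W&-\mathbf W\\-\mathbf W&\mathbf W\end{bmatrix}$, and note that $\sigma(x)-\sigma(-x)=x$.

## Appendix B: Why the Copies Share a State

One might instead give each copy in (6) its own hidden state and combine the states only in the linear readout. That model is not universal, so it cannot be the meaning of "copies" in the proof in [1].

**Proposition 5.** *Linear combinations of outputs of single-copy equations $d\mathbf Z=\mathbf U\,d\hat{\mathbf A}\,\mathbf V\mathbf Z\mathbf W$ are not maximally expressive on the space of dynamic graphs.*

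*Proof.* Take $N=n^2+1$ distinct loops of adjacency matrices with a common base point, each of duration $T/N$. For a permutation $\pi$, let $\mathbf A^\pi$ traverse them in the order $\pi$.

Fix a copy, and let $\mathcal C=\mathbb R[\mathbf W]$ be the commutative algebra generated by $\mathbf W$, acting on the rows of $\mathbf Z$. The flow along loop $k$ is an $n\times n$ matrix $\mathbf P_k$ over $\mathcal C$, and it does not depend on when the loop is traversed. The expression
$$\sum_\pi\operatorname{sgn}(\pi)\,\mathbf P_{\pi(N)}\cdots\mathbf P_{\pi(1)}$$
is $\mathcal C$-multilinear and alternating in $N>n^2$ matrices. Expanding them in the $n^2$ matrix units shows that it vanishes.

Hence every linear combination $G$ of outputs satisfies $\sum_\pi\operatorname{sgn}(\pi)G(\mathbf A^\pi)=0$. On the finite set $\{\mathbf A^\pi\}$, it is therefore at distance at least $1$ from the continuous function $F(\mathbf A^\pi)=\operatorname{sgn}(\pi)$. $\square$
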